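# Risk and complexity along the relaxation path

Claude

*Autonomous unpublished manuscript*

**Abstract** In scenario optimization with constraint relaxation, a penalty ρ trades cost for risk. For a fixed ρ, Garatti and Campi showed that the risk is close to the fraction of scenarios that are violated or active, whose number is the complexity. In practice ρ is chosen after seeing the cost–risk curve, and the choice is paid for by a union bound over a grid. We ask what can be certified for all ρ at once from N independent scenarios. The complexity is not enough: in a convex program with two variables, it can take nearly every value while the risk stays constant. The upper bound is recovered if a scenario is also counted at ρ when it is violated or active somewhere on each side of ρ. This holds for all convex programs with a well-defined solution, whatever the dimension and the number of penalties, and the new count is attained to first order. The lower bound can fail even when the counted scenarios never change. Finally, for affine constraints and a squared-norm cost, which include the support vector machine without offset, we find the exact first-order price of tuning. In the worst case over dimensions and distributions, and for large k and N/k, a complexity of k certifies the risk (1+o(1))(k/N) ln(N/k) along the whole curve, and no less. For a fixed penalty it certifies (1+o(1))k/N.

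**Keywords** Scenario approach · Constraint relaxation · Regularization path · Support vector machines

**Mathematics Subject Classification** 90C15 · 90C25 · 90C31

## 1 Introduction

A scenario program with constraint relaxation has the form

$$
\min_{x\in\mathcal X}\; c(x)+\rho\sum_{i=1}^N f(x,\delta_i)_+ ,\tag{1}
$$

where $\mathcal X\subseteq\mathbb R^d$ is convex, $c$ and $f(\cdot,\delta)$ are finite convex functions on $\mathbb R^d$, and $r_+=\max\{r,0\}$. The scenarios $\delta_1,\dots,\delta_N$ are independent draws from an unknown probability $\mathbb P$ on a set $\Delta$. Scenario $\delta$ asks that $f(x,\delta)\le0$, and the penalty $\rho>0$ is the price of a unit of violation. With slack and epigraph variables, (1) is program (14) of Garatti and Campi [6]. We write $x^*(\rho)$ for its solution.

**Definition 1** (*risk and complexity*) The risk at $\rho$ is $V(\rho)=\mathbb P\{\delta: f(x^*(\rho),\delta)>0\}$. The scenarios counted at $\rho$ form the set $S(\rho)=\{i: f(x^*(\rho),\delta_i)\ge0\}$, and the complexity is $s(\rho)=|S(\rho)|$. □

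### 1.1 The guarantee for one penalty

Fix $\beta\in(0,1)$. For $k<N$, let $\underline t(k)\le\overline t(k)$ be the two non-negative roots of

$$
\binom Nk t^{N-k}-\frac{\beta}{2N}\sum_{i=k}^{N-1}\binom ik t^{i-k}-\frac{\beta}{6N}\sum_{i=N+1}^{4N}\binom ik t^{i-k}=0 .
$$

For $k=N$, let $\overline t(N)$ be the only non-negative root and set $\underline t(N)=0$. Put $\underline\epsilon(k)=\max\{0,1-\overline t(k)\}$ and $\overline\epsilon(k)=1-\underline t(k)$. Under Assumptions 1 and 2 below, Theorem 4 of [6] states that, for each fixed $\rho$,

$$
\mathbb P^N\{\underline\epsilon(s(\rho))\le V(\rho)\le\overline\epsilon(s(\rho))\}\ge1-\beta .\tag{2}
$$

The interval is narrow. By [4, Proposition 8], there is an absolute constant $C$ such that

$$
\overline\epsilon(k)\le \frac kN+e(k),\qquad \underline\epsilon(k)\ge\frac kN-e(k),\qquad
e(k)=\frac CN\Big(\sqrt{(k+1)\ln\tfrac{k+2}{\beta}}+\ln\tfrac{k+2}{\beta}\Big).\tag{3}
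$$

### 1.2 Previous results and the question of this paper

The purpose of (2) is to guide the choice of $\rho$. In Example 1 of [6], the program is solved for 22 penalties and one of them is selected from the resulting plot. A footnote points out that the confidence then becomes $1-22\beta$. This argument is correct, but it gives nothing for a continuum of penalties. Since all the solutions come from the same data and differ through one scalar, one may suspect that the loss is an artifact. Does the link between risk and complexity hold along the whole path $\rho\mapsto x^*(\rho)$?

We show that it does not, and we identify what is missing. Another footnote of [6] observes that the number of violated constraints need not be monotone in $\rho$. What matters turns out to be the scenarios that leave $S(\rho)$ and later return. Let $\Lambda\subseteq(0,\infty)$ be the set of penalties under consideration, fixed before sampling.

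**Definition 2** (*span complexity*) Let $\underline\rho_i$ and $\overline\rho_i$ be the infimum and the supremum of $\{\rho\in\Lambda: i\in S(\rho)\}$, with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. The span complexity is

$$
\kappa(\rho)=\#\{i:\underline\rho_i\le\rho\le\overline\rho_i\}.
$$

We also write $s^+(\rho)=\#\{i:\overline\rho_i\ge\rho\}$, $s^-(\rho)=\#\{i:\underline\rho_i\le\rho\}$, and $u=\#\{i:\overline\rho_i>0\}$. □

Thus $u$ is the number of scenarios that are ever counted, and

$$
s(\rho)\le\kappa(\rho)=s^+(\rho)+s^-(\rho)-u .
$$

All these quantities are observable. Our main positive result is that $\kappa(\rho)/N$ bounds the risk at all penalties simultaneously, up to a term of order $\sqrt{\ln(N/\beta)/N}$. The other results show how far this can be improved.

### 1.3 Structure of the paper

Section 2 discusses related work. Section 3 treats general convex programs and Sect. 4 treats support vector machines. Section 5 contains the proofs and Sect. 6 concludes.

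## 2 Comparison with other results

The bound (2) was applied to support vector methods in [3] and placed in a general theory of compression in [4]. Calafiore [2] recently determined the exact worst-case confidence of upper certificates for a class of rules that includes scenario programs. These theorems concern one decision rule, fixed in advance. Simultaneous certificates have been studied in connection with distribution shift [13, 14]. In [14], for instance, they cover all radii of the shift. Here the decision itself varies, and its violation sets are not nested.

In learning theory, the classical compression bound has order $(k/N)\ln(N/k)$ [10]. The logarithm disappears for stable schemes [7], such as a support vector machine with a fixed penalty. Theorem 4 shows that tuning the penalty brings it back, with leading constant one. The path of a support vector machine is piecewise affine [8] and can have exponentially many pieces [5]. That fact concerns a prescribed data set and does not by itself imply a large risk under random sampling.

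Several ingredients of the proofs are borrowed. Stopping sets are a standard notion (see [9]), and Lemma 2 is an optional stopping argument applied to [6, Theorem 2]. The sinusoids in Sect. 5.2 come from the classical example of a one-parameter family with infinite VC dimension [12]. The construction in Sect. 5.6 draws on triangular complementarity problems [11] and on digit extraction by piecewise linear networks [1].

## 3 Main results and their practical use

**Assumption 1** (*existence and uniqueness*) For every $\rho\in\Lambda$ and every finite list of scenarios, including the empty one, program (1) has a solution. Ties are resolved by successively minimizing fixed convex functions $t_1(x),t_2(x),\dots$, which single out one point. □

**Assumption 2** (*non-accumulation*) For every $x\in\mathcal X$, $\mathbb P\{\delta:f(x,\delta)=0\}=0$. □

As is customary, the sets and events under consideration are assumed measurable. Our first result is that (2) does not extend to the whole path.

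**Theorem 1** *Let $N\ge1$, $0<p<v<w\le1$, $\gamma>0$ and $\Lambda=(0,\infty)$. There is a program (1) in two variables, satisfying Assumptions 1 and 2, and there are sample counts $n_0\sim\mathrm{Bin}(N,p)$ and $n_*\sim\mathrm{Bin}(N,w)$, such that the following hold with probability at least $1-(1-p)^N-\gamma$:*

*(i) $V(\rho)=v$ and $\kappa(\rho)\le n_*$ for every $\rho$;*

*(ii) $s(\rho)$ takes every integer value from $n_0$ to $n_*$.*

*Proof* See Sect. 5.3. □

Take $w=1$ and $p=(\ln N)/N$. With $v$ close to one, some penalty shows a complexity of order $\ln N$ although the risk is almost one. With $v$ close to $p$, some penalty shows complexity $N$ although the risk is almost zero. Both sides of (2) therefore fail.

The upper side is restored by the counts of Definition 2.

**Theorem 2** *Under Assumption 1, for every $d$, $\mathbb P$ and $\Lambda$,*

$$
\mathbb P^N\{V(\rho)\le\overline\epsilon(s^+(\rho))\ \text{ for all }\rho\in\Lambda\}\ge1-\beta .\tag{4}
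$$

*Moreover, with probability at least $1-2\beta$, for all $\rho\in\Lambda$,*

$$
V(\rho)\le\overline\epsilon(s^+(\rho))+\overline\epsilon(s^-(\rho))-\underline\epsilon(u)\le\frac{\kappa(\rho)}N+3e(u).\tag{5}
$$

*Proof* See Sect. 5.1. □

Bound (4) has the same function $\overline\epsilon$ and the same confidence as (2). It charges for the scenarios that have dropped out as the penalty decreased to $\rho$. Bound (5) charges, to first order, only for those that drop out and come back. Neither requires Assumption 2.

### 3.1 What cannot be improved

In Theorem 1, let $w$ be fixed, $p=(\ln N)/N$ and $v=w-1/N$. With high probability, some penalty has $s(\rho)=O(\ln N)$ and $V(\rho)\ge\kappa(\rho)/N-o(1)$. Hence the returning scenarios must be charged in full: in (5), $\kappa$ cannot be replaced by $s+\theta(\kappa-s)$ for any $\theta<1$.

In that example $S(\rho)$ changes very often. One might therefore hope to keep (2) by taking a union bound over the *observed* pieces of the path, that is, the intervals on which $S(\rho)$ is constant. This also fails, on both sides.

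**Theorem 3** *Let $2\le k\le N$ and $\Lambda=(0,\infty)$. Put $q=1/(8\sqrt k)$ if $k<N$, and $q=1/3$ if $k=N$.*

*(a) There is a program in three variables, satisfying Assumption 1, for which the following holds with probability at least $q$. Outside a nonempty bounded interval of penalties, $S(\rho)$ is a constant set of $k$ scenarios. Inside the interval, it consists of one of them, and $V(\rho)\ge(k-1)/N$.*

*(b) There is a program in two variables, satisfying Assumptions 1 and 2, for which the following holds with probability at least $q$. The set $S(\rho)$ consists of the same $k$ scenarios for every $\rho$, and $V(\rho)\le2/N$ for some $\rho$.*

*Proof* See Sect. 5.4. □

In (a) the path has three pieces, and the risk on the middle one is essentially $\kappa/N$ although the complexity is one. In (b) the path has a single piece. When $\beta<q$, even this observation does not justify the claim that the risk exceeds $2/N$ along the whole path. The whole-path problem is thus one-sided at high confidence.

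### 3.2 Computational aspects

On a finite grid $\Lambda$, Theorem 2 requires no additional optimization. It suffices to record, for each scenario, the smallest and the largest penalty at which it is counted. If the grid is scanned from large to small penalties, (4) can be evaluated along the way and the scan can be stopped at will. As long as no scenario has dropped out, $s^+=s$, and the upper limits of [6] hold simultaneously at no cost in confidence.

When the grid is small and many scenarios return, the union bound can be better. The two methods can be combined by splitting $\beta$ between them.

## 4 Support vector machines

Consider now

$$
\min_{x\in\mathbb R^d}\ \tfrac12\|x\|^2+\rho\sum_{i=1}^N\big(b_i-\langle a_i,x\rangle\big)_+,\qquad \delta_i=(a_i,b_i).\tag{6}
$$

If $b_i=1$ and $a_i$ is a feature vector multiplied by its label, this is the soft-margin support vector machine without offset. Then $s(\rho)$ is the number of points on or inside the margin, and a new point is misclassified when $\langle a,x\rangle<0$.

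For this class the complexity alone does certify the whole path. Let $\hat\epsilon(N)=1$ and, for $k<N$,

$$
\hat\epsilon(k)=\frac2N+\frac1{N-k}\ln\frac{\binom Nk3^k(N+1)^3}{\beta}.
$$

**Theorem 4** *(a) For program (6), in any dimension and for any $\mathbb P$,*

$$
\mathbb P^N\{V(\rho)\le\hat\epsilon(s(\rho))\ \text{ for all }\rho>0\}\ge1-\beta .
$$

*(b) For every $\gamma\in(0,1)$ there is $k_0$ with the following property. Whenever $k\ge k_0$ and $N\ge k_0k$, there are a dimension $d$ and a distribution, with $b=1$ and with $a$ having a density, such that with probability at least $1-\gamma$ some $\rho>0$ satisfies*

$$
s(\rho)\le k\qquad\text{and}\qquad \mathbb P\{\langle a,x^*(\rho)\rangle<0\}\ge(1-\gamma)\,\frac kN\ln\frac Nk .
$$

*Proof* See Sects. 5.5 and 5.6. □

For fixed $\beta$, as $k$ and $N/k$ tend to infinity,

$$
\hat\epsilon(k)=(1+o(1))\frac kN\ln\frac Nk,\qquad\text{whereas}\qquad\overline\epsilon(k)\le(1+o(1))\frac kN .
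$$

Part (a) is a compression argument, and the substance of the theorem is that it cannot be improved to first order. The freedom to choose one scalar costs as much as the freedom to choose $k$ points out of $N$. This holds even for the misclassification probability, and even when $k$ is a small fixed fraction of $N$. The leave-one-out error is at most $s(\rho)/N$, so it is too optimistic by at least the same factor at the penalty in (b).

The distribution in (b) depends on $N$, is high-dimensional, and has features of very different sizes. It establishes a limit for distribution-free theory and is not meant to describe typical data.

## 5 Proofs

Theorem 2 is proved first. Theorems 1 and 3 share a construction, which is given in Sect. 5.2.

### 5.1 Proof of Theorem 2

Regard a sample as a finite multiset $\omega$, and write $\omega|_W$ for its part in $W\subseteq\Delta$. A map $\omega\mapsto W(\omega)\subseteq\Delta$ is a *stopping set* if

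$$
\omega'|_{W(\omega)}=\omega|_{W(\omega)}\quad\Longrightarrow\quad W(\omega')=W(\omega).
$$

Any union of stopping sets is a stopping set, since two samples that agree on the union agree on each member.

**Lemma 1** *For each $\rho\in\Lambda$, let $Z_\rho(\omega)=\{\delta:f(x^*(\rho),\delta)\ge0\}$, where $x^*(\rho)$ is computed from $\omega$. Samples that agree with $\omega$ on $Z_\rho(\omega)$ have the same solution. In particular, $Z_\rho$ is a stopping set.*

*Proof* Let $x$ be the solution for $\omega$, and let $\omega'$ agree with $\omega$ on $Z_\rho(\omega)$. The finitely many scenarios in which the two samples differ satisfy $f(x,\delta)<0$. By continuity, the two objectives $J_\omega$ and $J_{\omega'}$ coincide near $x$.

Suppose that the solution for $\omega'$ is $x'\ne x$. Then $(J_{\omega'},t_1,t_2,\dots)$ is lexicographically smaller at $x'$ than at $x$. By convexity, the same is true at every point of the segment $(x,x']$. Points of this segment close to $x$ contradict the optimality of $x$ for $\omega$. □

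We use the following result [6, Theorem 2]. Let $M$ map finite multisets of scenarios to decisions, and let each $\delta$ specify a set of decisions that it accepts. Assume that:

- adding scenarios leaves $M(\omega)$ unchanged if and only if they all accept $M(\omega)$;
- the decision is reproduced by its support scenarios, namely those whose individual removal changes it.

Then, with probability at least $1-\beta$ over $N$ independent scenarios, the probability that a new scenario does not accept the decision lies in $[\underline\epsilon(k),\overline\epsilon(k)]$, where $k$ is the number of support scenarios.

**Lemma 2** *Let $(W_j)$ be a countable family of stopping sets, nested in an order that does not depend on the sample. Let $n_j$ be the number of sample points in $W_j$. With probability at least $1-\beta$,*

$$
\underline\epsilon(n_j)\le\mathbb P(W_j)\le\overline\epsilon(n_j)\quad\text{for all }j.\tag{7}
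$$

*Proof* By continuity of probability, it is enough to treat a finite family $W_1\subseteq\dots\subseteq W_m$. Keep $N$ and $\mathbb P$ fixed. For a sample $\omega$ of any size, let $\tau$ be the first $j$ for which $n_j>N$ or the inequality in (7) fails, with $\tau=m$ if there is none.

The set $W=W_\tau$ is a stopping set. Indeed, a sample that agrees with $\omega$ on $W_\tau(\omega)$ has the same $W_j$ and $n_j$ for all $j\le\tau$, and hence the same $\tau$.

Define $M(\omega)=\omega|_{W(\omega)}$, and let $\delta$ accept a decision $z$ when $\delta\notin W(z)$. The stopping property gives $W(M(\omega))=W(\omega)$ and $M(M(\omega))=M(\omega)$. Adding or removing scenarios outside $W(\omega)$ does not change the decision.

Conversely, if $M(\omega')=M(\omega)$, then $W(\omega')=W(\omega)$ and the two samples agree on this set. So the decision changes if we add scenarios at least one of which is in $W(\omega)$, or if we remove a scenario in $W(\omega)$.

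Both hypotheses of the quoted result therefore hold. The support scenarios are the $n_\tau$ points in $W$, and the probability of non-acceptance is $\mathbb P(W)$. If (7) fails for some $j$ on a sample of size $N$, then it fails for $j=\tau$, and this has probability at most $\beta$. □

For any $\delta\in\Delta$, let $\underline\rho(\delta)$ and $\overline\rho(\delta)$ be the infimum and supremum of $\{\rho\in\Lambda:\delta\in Z_\rho\}$. For rational $q\ge0$, set

$$
W_q^+=\{\overline\rho(\delta)>q\}=\bigcup_{\rho\in\Lambda,\ \rho>q}Z_\rho,\qquad
W_q^-=\{\underline\rho(\delta)<q\}=\bigcup_{\rho\in\Lambda,\ \rho<q}Z_\rho .
$$

These are two nested families of stopping sets. Put $A_\rho=\{\overline\rho(\delta)\ge\rho\}$, $B_\rho=\{\underline\rho(\delta)\le\rho\}$ and $U=W_0^+$. Then

$$
Z_\rho\subseteq A_\rho\cap B_\rho,\qquad A_\rho\cup B_\rho=U .\tag{8}
$$

Suppose that (7) holds for the family $(W_q^+)$, and take any $\rho\in\Lambda$. As $q$ increases strictly to $\rho$, the sets $W_q^+$ decrease to $A_\rho$, and their sample count eventually equals $s^+(\rho)$. Hence

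$$
V(\rho)\le\mathbb P(A_\rho)\le\overline\epsilon(s^+(\rho)),
$$

which proves (4). On the same event, $\mathbb P(U)\ge\underline\epsilon(u)$.

If (7) also holds for $(W_q^-)$, letting $q$ decrease to $\rho$ gives $\mathbb P(B_\rho)\le\overline\epsilon(s^-(\rho))$. By (8),

$$
V(\rho)\le\mathbb P(A_\rho)+\mathbb P(B_\rho)-\mathbb P(U)\le\overline\epsilon(s^+(\rho))+\overline\epsilon(s^-(\rho))-\underline\epsilon(u).
$$

The last inequality in (5) follows from (3), because $e$ is increasing and $s^\pm(\rho)\le u$. □

### 5.2 A common construction

Let

$$
\mathcal X=\{(t,y):1\le t\le2,\ t^2\le y\le5\},\qquad c(t,y)=-t,
$$

with lexicographic tie-breaking. Assumption 1 holds by compactness. Fix $K>0$ and write $h=K(y-t^2)$. For every $t\in[1,2]$, the feasible values of $h$ form an interval that starts at $0$ and contains $[0,K]$. There are three kinds of scenarios:

- a *driver* has $f=y$ and is always violated;
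- an *idle* scenario has $f=-1$ and is never counted;
- a *wave* has $f=\phi(t)-h$, where $\phi$ is a random function with $|\phi'|,|\phi''|\le K/4$.

A wave is convex in $(t,y)$ because $\phi+Kt^2$ is convex. If the sample contains $n_0\ge1$ drivers, the objective divided by $\rho$ is

$$
-\frac t\rho+n_0t^2+\Big[\frac{n_0h}{K}+\sum_{\text{waves}}(\phi_i(t)-h)_+\Big].\tag{9}
$$

Let $G(t)$ be the minimum of the bracket over $h$. In each application we shall check that

$$
G\text{ is }\tfrac14\text{-Lipschitz},\qquad G(t)+t^2/8\text{ is convex}.\tag{10}
$$

Then $n_0t^2+G(t)$ is strictly convex on $[1,2]$, with slopes that are bounded and bounded away from zero. Consequently the optimal $t(\rho)$ is unique, continuous and nonincreasing, equal to $2$ for small $\rho$ and to $1$ for large $\rho$. In particular, *the path visits every $t\in[1,2]$*.

For Theorems 1 and 3(b) we take

$$
\phi(t)=\frac{K}{4\Omega^2}\big(\cos(\Omega\nu t+\theta)+\sigma\big),\tag{11}
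$$

where $\Omega\ge1$ and $\sigma$ are constants, and $\nu$ and $\theta$ are independent and uniform on $[0,1]$ and $[0,2\pi]$. For each $t$, the phase of a new wave is uniform modulo $2\pi$. So Assumption 2 holds.

The frequencies $\nu_i$ of the sampled waves are almost surely rationally independent. By Kronecker's theorem, the ray $\{\tau(\nu_i)_i:\tau>0\}$ is dense in the torus. The phase vectors $(\Omega\nu_it+\theta_i)_i$, $1<t<2$, form a translate of the part $0<\tau<\Omega$ of this ray. Hence:

**(D)** For each $\zeta>0$, with probability tending to one as $\Omega\to\infty$, the phase vectors come within $\zeta$, in every coordinate, of every point of the torus.

### 5.3 Proof of Theorem 1

Give drivers, waves and idle scenarios the probabilities $p$, $w-p$ and $1-w$. Let $n_*$ count the drivers and the waves, so that $\kappa(\rho)\le n_*$. Take $K=1/(2N)$, and choose $\sigma\in(-1,1)$ in (11) so that

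$$
p+(w-p)\,\mathbb P\{\cos\theta+\sigma>0\}=v .
$$

Suppose that $n_0\ge1$. Since $n_0/K>N$, the bracket in (9) is strictly increasing in $h$, so the optimum has $h=0$. Thus $V(\rho)=v$ for all $\rho$. Also $G=\sum_i(\phi_i)_+$, which satisfies (10) because $NK/4\le1/4$.

Choose $\zeta\in(0,\pi/2)$ with $\cos\zeta>|\sigma|$. At $h=0$, a wave whose phase is within $\zeta$ of $0$ is violated, and one whose phase is within $\zeta$ of $\pi$ is strictly satisfied. For large $\Omega$, by (D), with probability at least $1-\gamma$ every subset of the sampled waves is the set of counted waves at some $t$. The path visits all these $t$, which gives (ii). Finally, $n_0=0$ has probability $(1-p)^N$. □

### 5.4 Proof of Theorem 3

Give drivers, waves and idle scenarios the probabilities $1/N$, $(k-1)/N$ and $1-k/N$. Let $E$ be the event that the sample has exactly one driver and $k-1$ waves. With $\varpi_j=j^je^{-j}/j!$,

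$$
\mathbb P^N(E)=\frac{\varpi_k\varpi_{N-k}}{\varpi_N}\Big(1-\frac1k\Big)^{k-1}.
$$

The sequence $\varpi_j$ decreases from $\varpi_0=1$, and $\varpi_k\ge1/(e\sqrt k)$. Therefore $\mathbb P^N(E)\ge e^{-2}k^{-1/2}$, and $\mathbb P^N(E)\ge e^{-1}$ if $k=N$. In both cases $\mathbb P^N(E)>q$. It suffices to obtain the conclusions with conditional probability arbitrarily close to one given $E$.

*Part (b).* Take $K=1/(k-\frac32)$ and $\sigma=2$ in (11), so that $0<\phi<K$. On $E$, the bracket in (9) has slope $-\frac12$ for $h<\min_i\phi_i(t)$, and slope at least $\frac12$ beyond that point. Thus $h=\min_i\phi_i(t)$ at the optimum. For every $\rho$, the counted scenarios are the driver and all the waves. Moreover,

$$
G=\max_j\Big(\sum_i\phi_i-\tfrac12\phi_j\Big).
$$

Each function in this maximum is a non-negative combination of the $\phi_i$ with total weight $1/K$, so (10) holds.

By (D), with probability close to one there is a $t$ at which all sampled phases are within $1/N$ of zero. At the corresponding solution, a new wave is violated only if its phase is also within $1/N$ of zero. The risk there is at most $1/N+1/(\pi N)\le2/N$.

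*Part (a).* Take $K=1/(2N)$ and add a variable $z\in[0,1]$. A wave now carries a label $e$, uniform on $\{1,\dots,n\}$, with $n\ge k^2$.

For each $(k-1)$-subset $D$ of the labels, choose a $C^2$ function $\psi_D$ with values in $[0,1]$ such that $I_D=\{\psi_D>1/2\}$ is a nonempty open interval. Choose these functions with disjoint compact supports in $(1,2)$. Put

$$
\phi_e=A\Big(1-2\sum_{D\ni e}\psi_D\Big),
$$

where $A\in(0,1)$ is small enough that $|\phi_e'|,|\phi_e''|\le K/4$. Use the convex constraint functions

$$
f=y+z/2\quad\text{for a driver},\qquad f=\max\{\phi_e(t)-h-z,\ z-A/2\}\quad\text{for a wave}.
$$

On $E$ the optimum again has $h=0$, and now

$$
G(t)=\min_{0\le z\le1}\Big[\frac z2+\sum_i\max\{\phi_{e_i}(t)-z,\ z-A/2,\ 0\}\Big].\tag{12}
$$

The bracket is $\frac18$-Lipschitz in $t$, and it becomes jointly convex in $(t,z)$ after adding $t^2/16$. Hence (10) holds.

For large $n$, the sampled labels are distinct with probability close to one. Let $D$ be their set. There are three cases.

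1. If $\psi_D(t)=0$, some sampled wave has $\phi_{e_i}(t)=A$. The bracket in (12) is then strictly decreasing on $[0,A/2]$. So $z\ge A/2$, and all the waves are counted.
2. If $0<\psi_D(t)\le1/2$, all sampled waves have the same value $\phi\ge0$. The optimum has $z=\phi$ if $\phi<A/2$, and $z\ge A/2$ otherwise. Again all the waves are counted.
3. If $t\in I_D$, the common value is negative. Then $z=0$ and no wave is counted.

In the third case, every new wave with a label outside $D$ has $f=A>0$. The risk is therefore at least

$$
\frac1N+\frac{k-1}N\Big(1-\frac{k-1}n\Big)\ge\frac{k-1}N .
$$

The set $\{\rho:t(\rho)\in I_D\}$ is a nonempty bounded interval, which completes the proof. □

### 5.5 Proof of Theorem 4(a)

A point $x$ solves (6) if and only if

$$
x=\sum_i\alpha_ia_i,\qquad
\alpha_i=\rho\ \text{ if }\langle a_i,x\rangle<b_i,\quad
\alpha_i\in[0,\rho]\ \text{ if }\langle a_i,x\rangle=b_i,\quad
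\alpha_i=0\ \text{ if }\langle a_i,x\rangle>b_i.\tag{13}
$$

Fix an index set $S$ of size $k<N$, and let $x_S(\rho)$ be the solution computed from these scenarios only. Assigning one of the three alternatives in (13) to each $i\in S$ defines a convex set of triples $(\rho,x,\alpha)$. Its projection on $(\rho,x)$ is a convex subset of the graph of $x_S$, so it lies in a line. Hence the path $x_S(\cdot)$ is contained in at most $3^k$ lines, determined by the scenarios in $S$.

Consider one such line, $x(\tau)=x_0+\tau v$. Split the violation set of $x(\tau)$ into its part $P_\tau$ where $\langle a,v\rangle\le0$ and its part $Q_\tau$ where $\langle a,v\rangle>0$. The first increases with $\tau$ and the second decreases.

For $j=0,\dots,N$, let $P^j$ be the intersection of all $P_\tau$ with $\mathbb P(P_\tau)\ge j/N$, if there are any. This is the intersection of a monotone sequence, so $\mathbb P(P^j)\ge j/N$. Define $Q^j$ in the same way. The violation set of each $x(\tau)$ then contains one of the at most $(N+1)^2$ sets $P^j\cup Q^l$, with a loss of probability less than $2/N$.

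Now suppose that $S(\rho)=S$ and $V(\rho)>\hat\epsilon(k)$ for some $\rho$. By Lemma 1, $x^*(\rho)=x_S(\rho)$. So one of at most $3^k(N+1)^2$ sets determined by the scenarios in $S$ has probability greater than $\hat\epsilon(k)-2/N$ and contains none of the other $N-k$ scenarios. By independence, this has probability at most

$$
3^k(N+1)^2\exp\big(-(N-k)(\hat\epsilon(k)-2/N)\big)=\frac{\beta}{(N+1)\binom Nk}.
$$

Summing over $S$ and $k$ proves the claim. □

### 5.6 Proof of Theorem 4(b)

We build about $k$ layers of scenario types. In most layers the sample leaves a gap of probability about $\ln(N/k)/N$. A suitable penalty selects one gap in each of these layers, at the price of one support vector per layer.

**Step 1: types and gaps.** Put $R=N/k$, and let $o(1)$ refer to $\min\{k,R\}\to\infty$. Set

$$
L=\lfloor k-\sqrt k\rfloor,\qquad n=2N^3,\qquad g=\Big\lfloor(1-\gamma/2)\frac{nL\ln R}{N}\Big\rfloor .
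$$

Then $g\to\infty$ and $g/n\le(\ln R)/R=o(1)$.

There are two special types, $0$ and $1$, each of probability $p_0=\sqrt k/(4N)$. The other types are the pairs $(l,j)$, with layer $l\in\{1,\dots,L\}$ and position $j\in\{1,\dots,n\}$. Each has probability $\mu=(1-2p_0)/(Ln)$.

With probability $1-o(1)$, the counts $n_0,n_1$ of the special types satisfy $n_0,n_1\ge1$ and $n_0+n_1\le\sqrt k$. Also, no pair is sampled twice, except with probability at most $N^2\mu=o(1)$.

Call layer $l$ *good* if there is a sampled position $p_l\in[g,n-g]$ such that positions $p_l+1,\dots,p_l+g$ are not sampled.

To estimate the probability of this event, place $\lfloor n/(2g)\rfloor\ge\lfloor R/(2\ln R)\rfloor$ disjoint blocks of $g$ consecutive positions in $(n/2,n]$. Since $g\mu\le(1-\gamma/2)(\ln R)/N$, each block is empty with probability

$$
(1-g\mu)^N\ge(1-o(1))R^{-1+\gamma/2}.
$$

The expected number of empty blocks thus tends to infinity. Its variance is at most its mean, because $(1-2g\mu)^N\le(1-g\mu)^{2N}$. So some block is empty with probability $1-o(1)$.

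Some position in $[g,n/2]$ is sampled with probability $1-o(1)$, since the expected number of such draws is at least $(1/2-o(1))R$. When both events occur, the last sampled position before the empty block can serve as $p_l$. By Markov's inequality, $(1-o(1))L$ layers are good with probability $1-o(1)$.

From now on, fix a sample of types that has all these properties.

**Step 2: a triangular system.** Introduce a variable $\lambda_e$ for each type $e$, and define the linear forms

$$
y_1=n\lambda_0,\qquad y_{l+1}=ny_l-\frac ng\sum_j(j+g)\lambda_{l,j},\tag{14}
$$

$$
m_0=\lambda_0,\qquad m_1=\lambda_1,\qquad
m_{l,j}=\lambda_{l,j}+(j+1)\lambda_1-y_l+n\sum_{j'>j}\lambda_{l,j'} .\tag{15}
$$

Number the types $e=0,1,2,\dots$, starting with the special ones and continuing layer by layer, with decreasing $j$ within each layer. Then $m=\Gamma\lambda$, where $\Gamma$ is lower triangular with unit diagonal and does not depend on the sample. The forms $m_e$ will be the limiting margins.

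We choose $\lambda$ by working backwards from $y_{L+1}=1$. Suppose that $y_{l+1}\in(0,n)$ has been chosen.

- If layer $l$ is not good, set $y_l=y_{l+1}/n\in(0,1)$, and $\lambda_{l,j}=0$ for all $j$.
- If layer $l$ is good, put $\vartheta_l=g\,y_{l+1}/(np_l)\in(0,1)$. Set $y_l=p_l+g-\vartheta_l$ and $\lambda_{l,p_l}=g-\vartheta_l$, and let the other $\lambda_{l,j}$ be zero.

In both cases $y_l\in(0,n)$ and the recursion in (14) holds. In the second case, its right-hand side equals $n\vartheta_lp_l/g=y_{l+1}$. Finally, set $\lambda_0=y_1/n\in(0,1)$ and $\lambda_1=1$.

Then $m_0<1$ and $m_1=1$. In a layer that is not good, $m_{l,j}=j+1-y_l>1$ for all $j$. In a good layer, (15) gives

$$
\begin{aligned}
m_{l,j}&=j+1-y_l+n(g-\vartheta_l)>1 &&\text{for } j<p_l,\\
m_{l,j}&=1 &&\text{for } j=p_l,\\
m_{l,j}&=j+1-p_l-g+\vartheta_l &&\text{for } j>p_l .
\end{aligned}
$$

The last expression is negative for $j\le p_l+g-2$ and exceeds one for $j\ge p_l+g$.

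Let $\mathcal A$ consist of type $1$ and the types $(l,p_l)$ of the good layers. We have shown that:

1. $m_e=1$ and $\lambda_e>0$ for $e\in\mathcal A$, and $\lambda$ vanishes outside $\mathcal A\cup\{0\}$;
2. $m_0<1$, and $m_e>1$ for every sampled type outside $\mathcal A\cup\{0\}$;
3. $m_e<0$ for $g-2$ types in each good layer.

**Step 3: realization by a support vector machine.** Let $d$ be the number of types, and let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the coordinate vectors. For $\eta>0$, give type $e$ the vector

$$
a_e=\sum_{i\le e}\Gamma_{ei}\,\eta^{-i}\mathbf e_i .
$$

As $\eta\to0$,

$$
\Gamma^\eta_{ee'}:=\eta^{2e'}\langle a_e,a_{e'}\rangle=\sum_{i\le\min\{e,e'\}}\Gamma_{ei}\Gamma_{e'i}\,\eta^{2(e'-i)}\ \longrightarrow\ \Gamma_{ee'} .
$$

The principal submatrix of $\Gamma$ indexed by $\mathcal A$ is invertible. For small $\eta$, we can therefore adjust the coordinates of $\lambda$ in $\mathcal A$, leaving the others fixed, so that $(\Gamma^\eta\lambda^\eta)_e=1$ for all $e\in\mathcal A$ and $\lambda^\eta\to\lambda$. All the strict inequalities in 1–3 then persist. Put

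$$
x=\sum_e\eta^{2e}\lambda_e^\eta a_e,\qquad\rho=\lambda_0/n_0,
$$

so that $\langle a_e,x\rangle=(\Gamma^\eta\lambda^\eta)_e$.

Give multiplier $\rho$ to each of the $n_0$ scenarios of type $0$. Give multiplier $\eta^{2e}\lambda_e^\eta$ to one scenario of each type $e\in\mathcal A$. This lies in $(0,\rho)$ for small $\eta$, because $e\ge1$. Give multiplier zero to all other scenarios. Conditions (13) hold, so $x=x^*(\rho)$.

By 2, the complexity is at most $n_0+n_1+L\le k$. By 3, the misclassification probability is at least

$$
(1-o(1))L(g-2)\mu=(1-\gamma/2-o(1))\frac kN\ln\frac Nk .
$$

There are finitely many samples of types, so one value of $\eta$ works for all those retained in Step 1.

**Step 4: a distribution with a density.** Add to each vector an independent perturbation, uniform on a small ball. For fixed $\rho$, the solution of (6) depends continuously on the data, by strong convexity. The two bounds in Step 3 use only strict inequalities for the margins, and again only finitely many samples of types are involved. Both bounds therefore persist if the ball is small enough. Taking $k_0$ large enough to absorb the $o(1)$ terms completes the proof. □

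## 6 Conclusions

The link between risk and complexity found in [6] holds at each penalty, but not along the path. For general convex programs, its upper side extends to the whole path when the scenarios that leave and return are counted. They must be counted in full, and the lower side has no such extension at high confidence. For support vector machines without offset, the complexity remains sufficient for an upper bound, and the worst-case price of tuning is the factor $\ln(N/k)$.

We have not determined the best second-order term in (5), nor the smallest dimension in which the lower bound of Theorem 4(b) can be attained.
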